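# Effective Interactions in Marginals of the High-Temperature Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the joint law of $k\le N^{1-\varepsilon}$ spins in the Sherrington–Kirkpatrick model with Gaussian disorder, zero external field and any fixed inverse temperature $0<\beta<1$. These spins exert a weak field on the others, and summing out the others creates multi-spin interactions. We prove that the marginal is asymptotically an Ising model, in total variation, if and only if $k=o(N^{3/4})$, and we give its couplings. For every even $p\ge4$, the log-probability of a typical configuration agrees up to $o(1)$ with a polynomial of degree less than $p$ if and only if $k=o(N^{1-1/p})$.

The hierarchy in total variation is different. Interactions of at most four spins suffice exactly when $k=o(N^{5/6})$, and allowing up to seven spins does not enlarge this range. For $N^{5/6}\ll k\ll N^{7/8}$ the least sufficient order is eight, although typical log-probabilities have degree six.

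## 1. Introduction and Main Results

The Sherrington–Kirkpatrick (SK) model is the standard mean-field spin glass. At high temperature, the fluctuations of its log-partition function come from a small family of graphs. Aizenman, Lebowitz and Ruelle [ALR] showed that single edges and loops suffice in zero field. Dey and Wu [DW] showed that a field of strength $N^{-\alpha}$ adds paths, and that paths compete with loops at $\alpha=1/4$. Their expansion stops at that exponent.

Weak fields also occur inside the zero-field model. Suppose that only $k$ of the $N$ spins are observed. They exert a field of size $\sqrt{k/N}$ on each remaining spin, and the log-partition function in this field is an effective Hamiltonian for the observed spins. A path now joins two observed spins, so it acts as a pair coupling. This suggests a question that we have not found in the literature:

*For which $k$ is the marginal of the SK model again an Ising model, and which interactions are needed when it is not?*

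We find the threshold for pair interactions and the scale at which each higher interaction appears. We also show that the interactions which describe typical configurations need not give a good Gibbs measure. The lower bounds allow arbitrary couplings, chosen with full knowledge of the disorder.

### 1.1. Definitions

Fix $\beta\in(0,1)$. Let $A$ be the symmetric $N\times N$ matrix with zero diagonal and $A_{ij}=\beta J_{ij}/\sqrt N$, where $(J_{ij})_{i<j}$ are i.i.d. $\mathrm N(0,1)$. The Gibbs measure gives $x\in\Sigma_N:=\{-1,+1\}^N$ the mass $Z_N^{-1}\exp(\frac12x^TAx)$.

Write $x=(\tau,\sigma)$, with $k$ *visible* spins $\tau$ and $n=N-k$ *hidden* spins $\sigma$, and correspondingly
$$A=\begin{pmatrix}V&B^T\\B&W\end{pmatrix}.$$
The marginal law of the visible spins is
$$\mu(\tau)=Z_N^{-1}\exp\Big(\tfrac12\tau^TV\tau+\Lambda(B\tau)\Big),\qquad \Lambda(z):=\log\sum_{\sigma\in\Sigma_n}\exp\Big(\tfrac12\sigma^TW\sigma+z\cdot\sigma\Big).\tag{1.1}$$

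**Assumption 1.1.** The number $k=k_N$ satisfies $1\le k\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$. We put $s:=\beta^2k/N$.

A positive probability measure $\nu$ on $\Sigma_k$ has *order at most $d$* if $\log\nu$ is a polynomial of degree at most $d$. Ising models are the case $d=2$. Define
$$D_d:=\inf_{\nu\text{ of order}\le d}d_{\rm TV}(\mu,\nu),\qquad M_d(K):=\sup_{\deg F\le d}\mu\big(\{\tau:|\log\mu(\tau)-F(\tau)|\le K\}\big).$$
Both are functions of the disorder. Limits of random variables are in probability. A nonnegative sequence $X_N$ *stays away from zero* if $\mathbb P(X_N\le u_N)\to0$ for every deterministic $u_N\to0$.

### 1.2. Related Results

The rigorous results on SK marginals known to us compare them with product measures. For fixed $k$ at high temperature, see Talagrand [Tal, Theorem 1.4.15] and Wee and Tatikonda [WT]. Mordecki, Rahman and Sáenz [MRS] give an approach through contiguity. Arnese and Lacker [AL] reach $k$ of order $\log N/\log\log N$ for $\beta<1/4$. Growing blocks in the Curie–Weiss and Hopfield models are studied in [JKLM, Lö]. Whether pairwise models describe a small observed part of a large system has been examined in neuroscience by perturbative and numerical methods [RNL, TSBB].

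The expansion of [DW] has since been applied to the SK model with ferromagnetic interaction [DK], and to approximate counting in fields of size $O(N^{-1/4})$ [Wu]. In (1.1), that size corresponds to $k=O(\sqrt N)$. All of our thresholds lie beyond it.

We use the planted model and the Thouless–Anderson–Palmer (TAP) free energy, a combination due in this setting to El Alaoui, Montanari and Sellke [EMS]. TAP approximations for the same planted field underlie the recent sampling results [DLSS, LSS, DHMR]. Section 2 gives a short self-contained version for weak fields, and we claim no novelty for that ingredient.

### 1.3. Main Results

A graph count suggests the exponents. A tree with $p$ visible leaves and $r$ hidden internal vertices has $p+r-1$ edges and about $k^pN^r$ labellings. The sum of the weights of such trees therefore has variance of order $k^pN^{1-p}\asymp Ns^p$. For paths, with $h^2=s$, this is the parameter $Nh^4$ of [DW]. By spin-flip symmetry, the next trees have four leaves.

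**Theorem 1.2 (Ising marginals).** *Let $0<\beta<1$ and let Assumption 1.1 hold.*

(a) **Sub-critical regime.** *If $k=o(N^{3/4})$, then $d_{\rm TV}(\mu,\nu)\to0$ for*
$$\nu(\tau)\propto\exp\Big(\tfrac12\tau^T\big(V+B^T(1+\beta^2-W)^{-1}B\big)\tau\Big).\tag{1.2}$$

(b) **Critical regime.** *If $k/N^{3/4}\to\rho\in(0,\infty)$, then both $D_2$ and $1-D_2$ stay away from zero.*

(c) **Super-critical regime.** *If $k/N^{3/4}\to\infty$, then $D_2\to1$.*

The tree count gives the correct threshold for log-probabilities at every degree.

**Theorem 1.3 (Hierarchy of interactions).** *Let $0<\beta<1$, let Assumption 1.1 hold, and let $p\ge4$ be even.*

(a) *If $k=o(N^{1-1/p})$, then $M_{p-2}(K)\to1$ for every $K>0$.*

(b) *If $\liminf k/N^{1-1/p}>0$, then $M_{p-1}(K_N)\to0$ whenever $K_N\to0$, and $D_{p-1}$ stays away from zero.*

(c) *If $k/N^{1-1/p}\to\infty$, then $M_{p-1}(K)\to0$ for every $K>0$, and $D_{p-1}\to1$.*

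One might expect $D_{p-2}\to0$ in case (a). This holds for $p=4,6$, but it fails for $p=8,12,16,\dots$.

**Theorem 1.4 (Order needed in total variation).** *Let $0<\beta<1$ and let Assumption 1.1 hold.*

(a) *If $k=o(N^{5/6})$, then $D_4\to0$.*

(b) *If $p\in\{6,10,14,\dots\}$ and $\liminf k/N^{1-1/p}>0$, then $D_{p+1}$ stays away from zero.*

(c) *If $k=o(N^{7/8})$, then $D_8\to0$.*

(d) *There is a finite $d=d(\varepsilon)$ such that $D_d\to0$.*

The theorems also hold along subsequences. Hence, for each $d\in\{4,5,6,7\}$, we have $D_d\to0$ if and only if $k=o(N^{5/6})$. The two notions of approximation compare as follows.

| Range of $k$ | Least degree for typical log-probabilities | Least order in total variation |
|---|---|---|
| $N^{3/4}\lesssim k\ll N^{5/6}$ | 4 | 4 |
| $N^{5/6}\lesssim k\ll N^{7/8}$ | 6 | 8 |

**Remark 1.5 (The couplings).** The resolvent in (1.2) approximates the covariance matrix of the hidden spins in zero field [BSXY]. The second coupling term can thus be read as a sum over paths through hidden spins.

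**Remark 1.6 (Why order six fails).** Heuristically, a hidden spin in an effective field $a$ contributes $\log\cosh a=a^2/2-a^4/12+a^6/45-\cdots$. Typically $a$ is small. If the visible spins align with the couplings of that one hidden spin, however, then $a\asymp k/\sqrt N$. The positive sextic term then exceeds the entire entropy $k\log2$. Theorem 1.4(b) says that no choice of couplings of order at most seven repairs this.

### 1.4. A Word on the Proofs

We first replace $\Lambda$ by the TAP free energy $\Phi$, whose Hessian is globally bounded. This makes the law of the field $B\tau$ close to a symmetric, strongly log-concave measure. Under that measure, the Taylor series of $\Phi$, which is a sum over trees, can be truncated with sharp error bounds.

For the lower bounds, we write $\mu$ as a mixture of uniform measures on subcubes, chosen independently of all but a rank-one part of $B$. Finite differences on a subcube eliminate every competing polynomial of lower degree. For Theorem 1.4(b), we show that any competitor must reproduce the degree-$p$ tree coefficients, and that it would then give some configuration a probability greater than one.

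### 1.5. Organization of the Paper

Section 2 contains the TAP approximation and Section 3 the tree expansion. Section 4 constructs the approximating measures. Sections 5 and 6 prove the lower bounds, and Section 7 lists open questions.

Constants $c,C>0$ may depend on $\beta$, $\varepsilon$, and the fixed degrees and moment exponents in use, and $N$ is always large. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. "With high probability" means with probability tending to one.

## 2. TAP Approach for the Hidden Spins

### 2.1. The Planted Model

Under the planted law $\mathbb Q$, draw $x^*=(\tau^*,\sigma^*)$ uniformly and set $A_{ij}=\beta^2x_i^*x_j^*/N+\beta J_{ij}/\sqrt N$ for $i<j$. Given $A$, the vector $x^*$ is a sample from the Gibbs measure. In particular, $\tau^*$ has conditional law $\mu$.

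The density of the planted law of $A$ with respect to its original law is $Z_N/\mathbb EZ_N$. For $\beta<1$, this converges in distribution to a log-normal variable of mean one [ALR]. By Le Cam's first lemma, the two laws are mutually contiguous. It therefore suffices to prove the theorems under $\mathbb Q$, which we use from now on.

Put $z^*:=B\tau^*$. Then $z^*=s\sigma^*+\sqrt s\,\eta$, with $\eta$ standard Gaussian and independent of $(W,\sigma^*)$. For a function $f$ on $\mathbb R^n$, let $\pi_f$ be the probability measure
$$\pi_f(dz)\propto\exp\big(f(z)-|z|^2/2s\big)\,dz.$$
By Bayes' formula, $z^*$ has law $\pi_\Lambda$ given $W$. Given $(W,z^*)$, the law of $\sigma^*$ is the Gibbs measure $\langle\cdot\rangle$ with couplings $W$ and field $z^*$.

Let $q\in[0,1]$ solve
$$q=\frac nN\,\mathbb E\tanh(\gamma+\sqrt\gamma\,\eta_1),\qquad\gamma=s+\beta^2q.$$
The expectation lies in $[0,\min(\gamma,1)]$, so a solution exists and $q\le s/(1-\beta^2)$. Set
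$$b:=\beta^2(n/N-q)=\beta^2+O(s).$$

**Lemma 2.1.** *With $R_{12}=\sigma^1\cdot\sigma^2/N$, we have $\mathbb E\langle(R_{12}-q)^2\rangle\le C/N$. The same holds after deleting one hidden spin, together with its couplings and its field.*

**Lemma 2.2.** *Let $m=\langle\sigma\rangle=\nabla\Lambda(z^*)$ and $\zeta:=\operatorname{artanh}m+(b-W)m-z^*$. Then $\mathbb E|\zeta|^2\le C$.*

The proofs are in Sections 2.3 and 2.4.

### 2.2. The TAP Free Energy

Let $\delta=(1-\beta)^2/3$ and $G=(1+b-W)^{-1}$. For a suitable deterministic $\delta_N\to0$, the event
$$\Omega_N:=\Big\{\|W\|\le2\beta+\delta,\ \ \max_{i,j}|(G-I)_{ij}|\le\delta_N\Big\}$$
has high probability. By contiguity, this can be checked under the original law. An independent diagonal of norm $o(1)$ turns $W$ into a GOE matrix, whose norm tends to $2\beta$. Orthogonal invariance, concentration on the sphere and polarization show that all entries of $G-(n^{-1}\operatorname{Tr}G)I$ are uniformly $o(1)$. Finally, the semicircle law gives $n^{-1}\operatorname{Tr}G\to1$.

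All objects built from $G$ are considered on $\Omega_N$, and estimates on them are uniform over $\Omega_N$. On this event $\delta I\le G^{-1}\le5I$. Define
$$\Phi(z):=\max_{m\in[-1,1]^n}\Big\{z\cdot m-\tfrac12m^T(b-W)m-\sum_i\int_0^{m_i}\operatorname{artanh}u\,du\Big\}.$$
The Hessian of the expression in braces is at most $-G^{-1}$. Hence $\Phi$ is smooth and even, $\Phi(0)=0$, and $0\le\nabla^2\Phi\le G$. Moreover, $\nabla\Phi(z)$ is the unique solution $m$ of
$$\operatorname{artanh}m+(b-W)m=z.\tag{2.1}$$

We use three standard facts about strongly log-concave measures [BGL, AS]. If $\nabla^2f\le I/(2s)$, then
$$\mathrm{KL}(\pi_g\,\|\,\pi_f)\le s\,\mathbb E_{\pi_g}|\nabla g-\nabla f|^2,\tag{2.2}$$
$$\mathsf W_2(\pi,\pi_f)^2\le4s\,\mathrm{KL}(\pi\,\|\,\pi_f),\tag{2.3}$$
$$\mathbb E_{\pi_f}|h-\mathbb E_{\pi_f}h|^r\le C_r\,s^{r/2}\,\mathbb E_{\pi_f}|\nabla h|^r\qquad(r\ge2).\tag{2.4}$$
Here $g,h$ are $C^1$ functions, $\pi$ is any probability measure, and $\mathsf W_2$ is the quadratic Wasserstein distance. These are the logarithmic Sobolev, transport and $L^r$ Poincaré inequalities. Since $s\to0$, they apply whenever $\nabla^2f\le CI$.

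**Proposition 2.3.** *We have $\mathbb E\big[\mathbf 1_{\Omega_N}\mathrm{KL}(\pi_\Lambda\|\pi_\Phi)\big]\le Cs$. Consequently $d_{\rm TV}(\pi_\Lambda,\pi_\Phi)\to0$, and $\Lambda(z^*)-\Phi(z^*)$ equals a function of $W$ up to $o_P(1)$.*

*Proof.* By (2.1), $\nabla\Lambda(z^*)=\nabla\Phi(z^*+\zeta)$, so $|\nabla\Lambda(z^*)-\nabla\Phi(z^*)|\le|\zeta|/\delta$. Now apply (2.2) and Lemma 2.2. Pinsker's inequality gives convergence in total variation, which implies $(d\pi_\Phi/d\pi_\Lambda)(z^*)\to1$. ∎

### 2.3. Proof of Lemma 2.1

We use the quadratic coupling of Guerra and Toninelli [GT] in the planted model; see [EKJ] for related overlap estimates. By a change of signs we may take $\sigma^*=(1,\dots,1)$. Let $R_*=N^{-1}\sum_i\sigma_i$ and $\gamma_t=s+(1-t)\beta^2q$, and define
$$H_t(\sigma)=\sum_{i<j}\Big(\frac{\sqrt t\,\beta J_{ij}}{\sqrt N}+\frac{t\beta^2}N\Big)\sigma_i\sigma_j+\sum_i(\sqrt{\gamma_t}\,\eta_i+\gamma_t)\sigma_i,$$
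$$\varphi(t,\lambda)=\mathbb E\log\sum_\sigma\exp\Big(H_t(\sigma)+\frac{\lambda N}2(R_*-q)^2\Big).$$
The sums run over $n$ or $n-1$ spins. Gaussian integration by parts gives
$$\partial_t\varphi=a_N-\frac{\beta^2N}4\mathbb E\langle(R_{12}-q)^2\rangle_{t,\lambda}+\frac{\beta^2N}2\mathbb E\langle(R_*-q)^2\rangle_{t,\lambda},$$
where $a_N$ does not depend on $(t,\lambda)$. Thus $\partial_t\varphi\le a_N+\beta^2\partial_\lambda\varphi$.

At $\lambda=0$ the Gibbs measure is a posterior law, so $R_*$ and $R_{12}$ have the same distribution under $\mathbb E\langle\cdot\rangle_{t,0}$. Hence $\partial_t\varphi(t,0)\ge a_N$.

Take $\lambda_0=(1-\beta^2)/2$ and $\lambda_1=\lambda_0+\beta^2<1$. Integrating these two inequalities, and using Jensen's inequality twice,
$$\frac{\lambda_0N}2\mathbb E\langle(R_{12}-q)^2\rangle\le\varphi(1,\lambda_0)-\varphi(1,0)\le\varphi(0,\lambda_1)-\varphi(0,0)\le\log\mathbb E\big\langle e^{\lambda_1N(R_*-q)^2/2}\big\rangle_{0,0}.$$
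Under $\mathbb E\langle\cdot\rangle_{0,0}$ the spins are i.i.d., and $R_*$ has mean within $1/N$ of $q$. Linearize the square with a standard Gaussian variable $\xi$ and apply Hoeffding's lemma. The last expectation is then at most $\mathbb E\exp(\lambda_1\xi^2/2+|\xi|)<\infty$. ∎

### 2.4. Proof of Lemma 2.2

This is a cavity computation in the spirit of [Tal, Section 1.7]. By symmetry it suffices to prove $\mathbb E\zeta_1^2\le C/N$.

Let $\langle\cdot\rangle'$ be the Gibbs measure with the first hidden spin deleted. Denote its mean by $m'$ and its covariance matrix by $\Gamma$. Put
$$\hat\sigma=\sigma-m',\qquad v=\|\Gamma\|_{\rm HS}^2/N^2,\qquad b'=\beta^2(n-1-|m'|^2)/N.$$
Since
$$\langle(R_{12}-q)^2\rangle'=v+2\,m'\cdot\Gamma m'/N^2+(|m'|^2/N-q)^2,$$
Lemma 2.1 gives
$$\mathbb Ev+\mathbb E(b-b')^2\le C/N.\tag{2.5}$$

Let $g=(W_{1j})_{j\ge2}$ and $Y(u)=\langle e^{ug\cdot\hat\sigma}\rangle'$ for $u\in\mathbb C$. Conditioning on the first spin gives
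$$\operatorname{artanh}m_1=z_1^*+g\cdot m'+\frac12\log\frac{Y(1)}{Y(-1)},\qquad(Wm)_1=g\cdot m'+\sum_\pm\frac{1\pm m_1}2\,\frac{\partial_uY(\pm1)}{Y(\pm1)}.$$
Therefore
$$\zeta_1=\frac12\log\frac{Y(1)}{Y(-1)}+(b-b')m_1-\sum_\pm\frac{1\pm m_1}2\Big(\frac{\partial_uY(\pm1)}{Y(\pm1)}\mp b'\Big).$$
We have $Y(\pm1)\ge1$ by Jensen's inequality. The terms involving $Y$ vanish if $Y(u)$ is replaced by $w_0(u):=e^{b'u^2/2}$. Cauchy's formula thus gives
$$\zeta_1^2\le C(b-b')^2+C\int_{|u|=2}|Y(u)-w_0(u)|^2\,|du|.\tag{2.6}$$

Condition on $\sigma^*$, $z^*$ and $(W_{ij})_{i,j\ge2}$. Then $g\sim\mathrm N(\beta^2y/N,\beta^2I/N)$ for a sign vector $y$. Fix $|u|=2$. Using $|\hat\sigma|^2=n-1-|m'|^2-2m'\cdot\hat\sigma$, we get
$$w(\sigma):=\mathbb E_ge^{ug\cdot\hat\sigma}=w_0e^{\xi},\qquad\xi=\beta^2(uy-u^2m')\cdot\hat\sigma/N.$$
Here $|\xi|\le C$, $\langle\xi\rangle'=0$, and $\langle|\xi|^2\rangle'\le C\|\Gamma\|/N\le C\sqrt v$. It follows that
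$$|\mathbb E_gY-w_0|\le C\sqrt v,\qquad\langle|w-w_0|^2\rangle'\le C\sqrt v.$$
Also $\langle(\hat\sigma^1\cdot\hat\sigma^2/N)^2\rangle'=v$. Expanding the exponential below to first order,
$$\begin{aligned}\mathbb E_g|Y-\mathbb E_gY|^2&=\Big\langle w(\sigma^1)\overline{w(\sigma^2)}\big(e^{|u|^2\beta^2\hat\sigma^1\cdot\hat\sigma^2/N}-1\big)\Big\rangle'\\&\le\frac CN\big|\langle(w-w_0)\hat\sigma\rangle'\big|^2+Cv\\&\le\frac{C\|\Gamma\|}N\langle|w-w_0|^2\rangle'+Cv\le Cv.\end{aligned}$$
Thus $\mathbb E_g|Y-w_0|^2\le Cv$, and (2.5) and (2.6) finish the proof. ∎

## 3. Tree Expansion

Write $m(z)=\nabla\Phi(z)$, $\theta=\operatorname{artanh}m$ and $\psi=\tanh\theta-\theta$. These are odd functions of $z$. A superscript $(j)$ denotes the homogeneous Taylor term of degree $j$ at the origin. Equation (2.1) reads $m=G(z+\psi)$, so
$$\theta^{(1)}=m^{(1)}=Gz,\qquad m^{(j)}=G\psi^{(j)},\qquad\theta^{(j)}=(G-I)\psi^{(j)}\quad(j\ge3).\tag{3.1}$$
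Each $\psi^{(j)}$ is a linear combination, with universal coefficients, of products $\theta^{(j_1)}\circ\dots\circ\theta^{(j_l)}$ with $l\ge3$ and $j_1+\dots+j_l=j$. Iterating this recursion produces trees.

For even $d\ge0$, let $P_d$ be the Taylor polynomial of $\Phi$ of degree $d$. With $a=Gz$, the recursion gives $P_0=0$ and
$$P_2=\tfrac12z^TGz,\qquad P_4=P_2-\tfrac1{12}\sum_ia_i^4,\qquad P_6=P_4-\tfrac1{30}\sum_ia_i^6+\tfrac1{18}\,a^3\cdot Ga^3.\tag{3.2}$$

**Lemma 3.1.** *For every odd $j$ and every $r\ge2$,*
$$\mathbb E_{\pi_\Phi}\sum_i|\theta_i^{(j)}|^r\le CNs^{jr/2}.\tag{3.3}$$
*For every even $d\ge0$, there is a finite sum $\mathcal R_d$ of nonnegative homogeneous polynomials, with degrees bounded in terms of $d$, such that*
$$|\nabla\Phi-\nabla P_d|^2\le\mathcal R_d\ \text{ on }\mathbb R^n,\qquad\|\mathcal R_d\|_{L^2(\pi_\Phi)}\le CNs^{d+1}.\tag{3.4}$$

Let $v_i:=G^{-1}\mathbf e_i$, where $\mathbf e_i$ is the $i$-th coordinate vector. Put $\kappa_p:=\tanh^{(p-1)}(0)$. For even $p$ this number is nonzero, and it is positive exactly when $p\equiv2\pmod4$.

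**Lemma 3.2.** *Let $p\ge4$ be even and $T=\nabla^p\Phi(0)$. Then:*

(a) *$\|T[v,\cdot,\dots,\cdot]\|_{\rm HS}\le C|v|$ for all $v\in\mathbb R^n$;*

(b) *$\max_i|T[v_i,\dots,v_i]-\kappa_p|\to0$;*

(c) *$cN\le\|T\|_{\rm HS}^2\le CN$.*

By (2.4) and (3.4), $\operatorname{Var}_{\pi_\Phi}(\Phi-P_d)\le CNs^{d+2}$. Together with (1.1) and Proposition 2.3, this gives, for every even $d\ge0$,
$$\log\mu(\tau^*)=c_d(A)+\tfrac12\tau^{*T}V\tau^*+P_d(B\tau^*)+O_P\big(\sqrt{Ns^{d+2}}\big)+o_P(1).\tag{3.5}$$

*Proof of Theorem 1.3(a).* Take $d=p-2$ in (3.5), and recall that $\tau^*$ has law $\mu$ given $A$. ∎

### 3.1. Proof of Lemma 3.1

For a matrix-valued function $X$, let $[X]_r=\big(n^{-1}\mathbb E_{\pi_\Phi}\operatorname{Tr}(XX^T)^{r/2}\big)^{1/r}$. For a vector-valued function $u$, let $[u]_r=[\operatorname{diag}u]_r$. These norms satisfy Hölder's inequality. We show by induction on $j$ that, for all $r\ge2$,
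$$[\nabla\theta^{(j)}]_r\le Cs^{(j-1)/2},\qquad[\theta^{(j)}]_r\le Cs^{j/2}.$$

The first bound holds for $j=1$, since $\nabla\theta^{(1)}=G$. For $j\ge3$, the matrix $\nabla\theta^{(j)}$ is a linear combination of terms
$$(G-I)\operatorname{diag}(\theta^{(j_1)})\cdots\operatorname{diag}(\theta^{(j_{l-1})})\,\nabla\theta^{(j_l)},$$
so the first bound follows from Hölder's inequality and the induction hypothesis.

Each $\theta_i^{(j)}$ is odd and $\pi_\Phi$ is symmetric, so $\theta_i^{(j)}$ has mean zero. Apply (2.4) to it and sum over $i$. Since $\sum_i((XX^T)_{ii})^{r/2}\le\operatorname{Tr}(XX^T)^{r/2}$, we get $[\theta^{(j)}]_r\le C\sqrt s\,[\nabla\theta^{(j)}]_r$. This closes the induction and proves (3.3).

For $d=0$, take $\mathcal R_0=C|Gz|^2$. For $d\ge2$, set
$$\vartheta=\theta^{(1)}+\theta^{(3)}+\dots+\theta^{(d-1)},\qquad\varrho=\tanh\vartheta-\nabla P_d.$$
Comparing degrees in (2.1) gives $\vartheta+(b-W)\nabla P_d=z$. Hence $\tanh\vartheta=\nabla\Phi(z+(b-W)\varrho)$, and so $|\nabla\Phi-\nabla P_d|\le C|\varrho|$.

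On all of $\mathbb R$, $\tanh x$ differs from its Taylor polynomial of degree $d-1$ by at most $C|x|^{d+1}$. When $\vartheta$ is substituted into that polynomial, the terms of degree less than $d$ in $z$ sum to $\nabla P_d$. Therefore
$$\varrho_i^2\le C\sum_\alpha\prod_j\big(\theta_i^{(j)}\big)^{2\alpha_j},$$
where $\alpha$ ranges over a finite set, depending only on $d$, of multi-indices with $\sum_jj\alpha_j\ge d+1$. Summing over $i$ and multiplying by a constant defines $\mathcal R_d$. Its $L^2$ bound follows from (3.3) and Hölder's inequality. ∎

### 3.2. Proof of Lemma 3.2

(a) The linear map $u\otimes u'\mapsto u\circ u'$ from $\mathbb R^n\otimes\mathbb R^n$ to $\mathbb R^n$ has norm one. By (3.1) and induction, $m^{(p-1)}(z)=Lz^{\otimes(p-1)}$ for a linear map $L$ with $\|L\|\le C$. Viewed as a map from $(\mathbb R^n)^{\otimes(p-1)}$ to $\mathbb R^n$, the tensor $T$ is $(p-1)!\,L$ composed with symmetrization. Taking adjoints proves (a).

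(b) Evaluate (3.1) at $z=v_i$, so that $\theta^{(1)}=\mathbf e_i$. Let $t_j$ be the coefficient of $x^j$ in $\tanh x$. We claim that $|\psi^{(j)}-t_j\mathbf e_i|=o(1)$ for $j\ge3$, uniformly in $i$.

Assume this below degree $j$. For $3\le l<j$, the definition of $\Omega_N$ then gives $\|\theta^{(l)}\|_\infty=o(1)$ and $|\theta^{(l)}|\le C$. Every product in $\psi^{(j)}$ containing such a factor has Euclidean norm $o(1)$. The only other term is $t_j\mathbf e_i$, which proves the claim. Thus
$$T[v_i,\dots,v_i]=(p-1)!\,v_i\cdot m^{(p-1)}(v_i)=(p-1)!\,\mathbf e_i\cdot\psi^{(p-1)}(v_i)=\kappa_p+o(1).$$

(c) The upper bound follows from (a). Composing $T$ with $G^{-1}$ in each argument increases its Hilbert–Schmidt norm by a factor at most $5^p$. By (b), the resulting tensor has $n$ diagonal entries close to $\kappa_p\ne0$. This gives the lower bound. ∎

## 4. Construction of the Approximating Measures

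Let $P$ be a polynomial on $\mathbb R^n$, with coefficients depending only on $W$, for which $\pi_P$ is well defined. Set
$$\nu_P(\tau)\propto\exp\big(\tfrac12\tau^TV\tau+P(B\tau)\big).$$
This measure has order at most $\max(2,\deg P)$.

**Lemma 4.1.** *If $d_{\rm TV}(\pi_\Phi,\pi_P)\to0$, then $d_{\rm TV}(\mu,\nu_P)\to0$.*

*Proof.* Let $L=d\pi_P/d\pi_\Lambda$. The measure $\nu_P$ is the normalization of $L(B\tau)\mu(\tau)$, so $d_{\rm TV}(\mu,\nu_P)\le\sum_\tau\mu(\tau)|1-L(B\tau)|$. Given $W$, the right side has expectation
$$\mathbb E\big[|1-L(z^*)|\,\big|\,W\big]=2d_{\rm TV}(\pi_\Lambda,\pi_P).$$
This tends to zero by Proposition 2.3. ∎

### 4.1. Orders Two and Four

Let $P(z)=\frac12z^T(1+\beta^2-W)^{-1}z$, so that $\nu_P$ is the measure (1.2). Since $b=\beta^2+O(s)$, we have $|\nabla P-\nabla P_2|\le Cs|Gz|$. The Hessian of $P$ is bounded, so (2.2) and Lemma 3.1 give
$$\mathrm{KL}(\pi_\Phi\|\pi_P)\le CNs^4.\tag{4.1}$$
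With Pinsker's inequality and Lemma 4.1, this proves Theorem 1.2(a).

Suppose only that $Ns^4=O(1)$. By (4.1), $\log(d\pi_P/d\pi_\Phi)$ is bounded in $L^1(\pi_\Phi)$. Proposition 2.3 then shows that $\log L(z^*)$ is tight. The normalizing sum $\sum_\tau L(B\tau)\mu(\tau)$ has conditional mean one given $W$. Hence $\nu_P(\tau^*)/\mu(\tau^*)$ stays away from zero. Since
$$1-D_2\ge\sum_\tau\mu(\tau)\min\big(1,\nu_P(\tau)/\mu(\tau)\big),$$
so does $1-D_2$. This is one half of Theorem 1.2(b).

The quartic term in (3.2) is concave, so $\nabla^2P_4\le G$. The same argument as for (4.1) gives $\mathrm{KL}(\pi_\Phi\|\pi_{P_4})\le CNs^6$, which proves Theorem 1.4(a). ∎

### 4.2. Proof of Theorem 1.4(c)

Assume $Ns^8\to0$ and take $P=P_6-\sum_ia_i^8$. By Lemma 3.1,
$$\mathbb E_{\pi_\Phi}|\nabla P-\nabla\Phi|^2\le CNs^7.\tag{4.2}$$
We have no suitable upper bound on $\nabla^2P$, so we pass to a majorant of $P$.

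Choose a smooth, odd, compactly supported function $\phi$ with $\phi(x)=x^3$ on $[-2,2]$. Put $\omega(x)=x^3-\phi(x)$ and $w=G\phi(a)$. Using $2|\omega w_i|\le2|\omega|+\omega^2+(|w_i|-1)_+^2$, we get
$$a^3\cdot Ga^3\le\phi(a)\cdot w+\sum_i(|w_i|-1)_+^2+\sum_i\Big(2|\omega(a_i)|+(1+\delta^{-1})\omega(a_i)^2\Big).$$
The function
$$f_0(x)=-\frac{x^4}{12}-\frac{x^6}{30}-x^8+\frac{2|\omega(x)|+(1+\delta^{-1})\omega(x)^2}{18}$$
is bounded above on $\mathbb R$ and smooth on $(-2,2)$. Choose a smooth $f\ge f_0$ that equals $f_0$ on $[-1,1]$ and is constant outside $[-2,2]$. Define
$$\bar P(z)=\tfrac12z^TGz+\sum_if(a_i)+\tfrac1{18}\phi(a)\cdot w+\tfrac1{18}\sum_i(|w_i|-1)_+^2.$$
Then $P\le\bar P$ everywhere, with equality on the open set $E=\{\|a\|_\infty<1,\ \|w\|_\infty<1\}$.

With $\chi(x)=\operatorname{sgn}(x)(|x|-1)_+$, we have
$$\nabla\bar P=G\Big(z+f'(a)+\tfrac19\phi'(a)\circ\big(w+G\chi(w)\big)\Big).$$
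The maps $z\mapsto\phi'(a)$ and $z\mapsto w+G\chi(w)$ are $C$-Lipschitz. The first has bounded coordinates everywhere, and the second has bounded coordinates on $E$. Consequently
$$|\nabla\bar P(z)-\nabla\bar P(z')|\le C|z-z'|\qquad(z\in\mathbb R^n,\ z'\in E).\tag{4.3}$$
Taking $z'=0$ shows that $\pi_{\bar P}$ and $\pi_P$ are well defined, and that $\ell:=\mathrm{KL}(\pi_{\bar P}\|\pi_\Phi)$ is finite.

Each $a_i$ and $w_i$ is odd and $C$-Lipschitz in $z$. By (2.4), $\pi_\Phi(E^c)\le CNs^{r/2}$, which tends to zero for $r>2/\varepsilon$. Let $\pi'=\pi_\Phi(\cdot\mid E)$. Then $\mathrm{KL}(\pi'\|\pi_\Phi)\le1$, and (2.3) gives $\mathsf W_2(\pi_{\bar P},\pi')^2\le8s(\ell+1)$.

Now apply (2.2), and use (4.3) along an optimal coupling of $\pi_{\bar P}$ and $\pi'$. With (4.2), this yields
$$\ell\le s\,\mathbb E_{\pi_{\bar P}}|\nabla\bar P-\nabla\Phi|^2\le2s\,\mathbb E_{\pi'}|\nabla P-\nabla\Phi|^2+Cs^2(\ell+1)\le CNs^8+Cs^2(\ell+1).$$
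Hence $\ell\to0$, and so $\pi_{\bar P}(E)\to1$. Since $P\le\bar P$ with equality on $E$, we have $\pi_P(E)\ge\pi_{\bar P}(E)$, and the two measures have the same conditional law on $E$. Thus $d_{\rm TV}(\pi_P,\pi_\Phi)\to0$, and Lemma 4.1 applies. ∎

### 4.3. Proof of Theorem 1.4(d)

Take an even $d\ge4/\varepsilon$. Since $\mathcal R_d(uz)\le\mathcal R_d(z)$ for $0\le u\le1$, integrating (3.4) along rays gives
$$|\Phi-P_d|\le|z|\sqrt{\mathcal R_d}\le N^{-1}+N|z|^2\mathcal R_d=:H.$$
The polynomial $P=P_d-H$ has degree bounded in terms of $\varepsilon$, and $0\le\Phi-P\le2H$. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$\mathbb E_{\pi_\Phi}H\le N^{-1}+CN^3s^{d+2}\to0.$$
Thus $e^{P-\Phi}\to1$ in $L^1(\pi_\Phi)$, and Lemma 4.1 applies. ∎

## 5. Lower Bounds using Random Subcubes

In this section and the next, $p\ge4$ is even, $T=\nabla^p\Phi(0)$, and $\liminf Ns^p>0$. In particular, $k\ge cN^{3/4}$. It suffices to argue along subsequences, so we assume that $Ns^j$ has a limit in $[0,\infty]$ for every $j$.

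**Lemma 5.1.** *On an enlarged probability space, there are a random set $U\subseteq\{1,\dots,k\}$ and a random $n\times k$ matrix $\tilde B$ with the following properties.*

(a) *Given $\mathcal H:=\sigma(A,\tilde B,U,\tau^*_{U^c})$, the vector $\tau^*_U$ is uniform on $\{-1,+1\}^U$.*

(b) *The matrix $\tilde B$ has i.i.d. $\mathrm N(0,\beta^2/N)$ entries and is independent of $(W,U)$.*

(c) *The matrix $B-\tilde B$ has rank at most one. With high probability, $\|B-\tilde B\|\le C\sqrt s$, $\|\tilde B\|\le C$ and $|U|\ge ck$.*

Let $\mathcal C=\{\tau:\tau_{U^c}=\tau^*_{U^c}\}$, which we identify with $\{-1,+1\}^U$. Let $\mathbb P_{\mathcal C}$ be its uniform measure and $\|\cdot\|_2$ the corresponding $L^2$ norm. By (a),
$$\mu=\mathbb E[\mathbb P_{\mathcal C}\mid A].\tag{5.1}$$
Writing $\tilde B_j$ for the columns of $\tilde B$, define
$$Q(\tau)=\sum_{j_1<\dots<j_p\text{ in }U}T[\tilde B_{j_1},\dots,\tilde B_{j_p}]\,\tau_{j_1}\cdots\tau_{j_p}.$$

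With $B$ in place of $\tilde B$, this is the degree-$p$ multilinear part of $P_p(B\tau)$ on $\mathcal C$. Replace $B$ by $\tilde B$ in one argument at a time. By Lemmas 3.2(a) and 5.1(c), the total change has $\|\cdot\|_2$ norm at most $C\sqrt s$ with high probability. Therefore (3.5) gives
$$\log\mu=Q+F_0+\mathrm{err}\ \text{ on }\mathcal C,\qquad\mathrm{err}(\tau^*)=O_P\big(\sqrt{Ns^{p+2}}\big)+o_P(1),\tag{5.2}$$
where $F_0$ is an $\mathcal H$-measurable polynomial of degree less than $p$.

**Lemma 5.2.** *Let $\mathcal L(K)=\sup_{\deg F<p}\mathbb P_{\mathcal C}(|Q+F|\le K)$. If $K_N=o(\sqrt{Ns^p})$, then $\mathcal L(K_N)\to0$.*

*Proof of Theorem 1.3(b) and (c).* By (5.1) and (5.2),
$$\mathbb E\big[\mathbf 1_{\Omega_N}M_{p-1}(K)\big]\le\mathbb E\big[\mathbf 1_{\Omega_N}\mathcal L(2K)\big]+\mathbb Q\big(\Omega_N,\ |\mathrm{err}(\tau^*)|>K\big).\tag{5.3}$$
For every positive probability measure $\nu$, we also have
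$$1-d_{\rm TV}(\mu,\nu)\le\mu\big(|\log(\mu/\nu)|\le K\big)+2e^{-K},\tag{5.4}$$
$$2d_{\rm TV}(\mu,\nu)\ge(1-e^{-K})\,\mu\big(|\log(\mu/\nu)|>K\big).\tag{5.5}$$

For (c), monotonicity in the degree lets us replace $p$ by the largest even integer for which $Ns^p\to\infty$. It exists by Assumption 1.1. Then $Ns^{p+2}=O(1)$, so $\mathrm{err}(\tau^*)$ is tight. With $K_N=(Ns^p)^{1/4}\to\infty$, Lemma 5.2 and (5.3) give $M_{p-1}(K_N)\to0$. By (5.4), $D_{p-1}\to1$.

For (b), part (c) lets us assume that $Ns^p$ has a finite positive limit. Then $\mathrm{err}(\tau^*)=o_P(1)$. Given $K_N\to0$, enlarge it, keeping $K_N\to0$, so that the last term of (5.3) tends to zero. Lemma 5.2 gives $M_{p-1}(K_N)\to0$. Finally, for any positive $u_N\to0$, (5.5) with $K=\sqrt{u_N}$ shows that $D_{p-1}>u_N$ with high probability. ∎

Since $D_2\ge D_3$, the case $p=4$ completes the proof of Theorem 1.2.

### 5.1. Proof of Lemma 5.1

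We remove the visible couplings by a Hubbard–Stratonovich transformation, as in [BB]. Put $V_+=V+(1+\|V\|)I$ and draw $y\sim\mathrm N(V_+\tau^*,V_+)$. As a function of $\tau^*$, the density of $y$ is proportional to $\exp(y\cdot\tau^*-\frac12\tau^{*T}V\tau^*)$. Hence, given $(A,\sigma^*,y)$, the vector $\tau^*$ has a product law with fields
$$h=B^T\sigma^*+y.$$
Draw a conditionally independent copy $\tau'$ from this law, and set $U=\{j:\tau_j'\ne\tau_j^*\}$. Let $\xi\sim\mathrm N(0,\beta^2nI_k/N)$ be independent of everything else, and define
$$\tilde B=\Pi B+\sigma^*\xi^T/n,\qquad\Pi=I-\sigma^*\sigma^{*T}/n.$$

Given $(A,\sigma^*,y,\xi)$, the pairs $(\tau_j^*,\tau_j')$ are independent, and each is exchangeable. This proves (a).

Given $x^*$, the matrix $\Pi B$ is centered Gaussian and independent of $(V,W,B^T\sigma^*)$. The construction of $U$ uses only $(x^*,V,B^T\sigma^*)$ and independent randomness. The term containing $\xi$ supplies the missing Gaussian component in direction $\sigma^*$. This proves (b).

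Finally, $B-\tilde B=\sigma^*(B^T\sigma^*-\xi)^T/n$. With high probability, $\|V\|$ and $\|\tilde B\|$ are bounded, and the vectors $B^T\sigma^*$, $y$, $\xi$ have norms at most $C\sqrt k$. In particular, at least half of the $h_j$ are bounded by a constant. Given $h$, the indices belong to $U$ independently, with probabilities $1/(2\cosh^2h_j)$. This proves (c). ∎

### 5.2. Proof of Lemma 5.2

We use the decoupling argument of Costello, Tao and Vu [CTV]. Split $U$, by a fixed rule, into blocks $U_1,\dots,U_p$ of nearly equal size. Take independent uniform points $\tau^0,\tau^1$ of $\mathcal C$. Choosing one of them on each block gives $2^p$ configurations. By $p$ applications of the Cauchy–Schwarz inequality, all of these lie in a given set $E$ with probability at least $\mathbb P_{\mathcal C}(E)^{2^p}$.

The alternating sum over these configurations annihilates every polynomial of degree less than $p$. Applied to $Q$, it gives
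$$X=T[\tilde B\Delta_1,\dots,\tilde B\Delta_p],\qquad\Delta_l=(\tau^1-\tau^0)\circ\mathbf 1_{U_l}.$$
Therefore
$$\mathcal L(K)^{2^p}\le\mathbb P_{\tau^0,\tau^1}\big(|X|\le2^pK\big).\tag{5.6}$$

With high probability, $|\Delta_l|^2\ge ck$ for all $l$. Given $W$, $U$ and such $\Delta_l$, the vectors $\tilde B\Delta_l$ are independent isotropic Gaussians with coordinate variance at least $cs$. By Lemma 3.2(c), the conditional second moment of $X$ is at least $cNs^p$.

The Carbery–Wright inequality [CW] states that a nonzero polynomial $X$ of degree at most $p$ in Gaussian variables satisfies
$$\mathbb P\big(|X|\le u(\mathbb EX^2)^{1/2}\big)\le C_p\,u^{1/p}\qquad(u>0).$$
The right side of (5.6) thus has expectation at most $C(K/\sqrt{Ns^p})^{1/p}+o(1)$. ∎

## 6. Instability of Orders 6, 10, 14, …

We prove Theorem 1.4(b). Let $p\ge6$ with $p\equiv2\pmod4$, so that $\kappa_p>0$. By Theorem 1.3(b) applied to $p+2$, we may assume that $Ns^{p+2}\to0$. Put
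$$S:=(k/\sqrt N)^p.$$
Since $\liminf Ns^p>0$, we have $S\ge ck^{p/2}/\sqrt N$, and in particular $k=o(S)$.

For each hidden site $i$, define $\tau^{[i]}\in\{-1,+1\}^U$ by $\tau^{[i]}_j=\operatorname{sgn}(v_i\cdot\tilde B_j)$. For a function $h$ on $\mathcal C$, write
$$\operatorname{Av}h=\frac1n\sum_{i=1}^nh(\tau^{[i]}).$$

**Lemma 6.1.** (a) *With high probability, $\operatorname{Av}Q\ge cS$.*

(b) *There are random numbers $\Xi_j$ such that $|\operatorname{Av}h|\le\Xi_j\|h\|_2$ for every homogeneous multilinear polynomial $h$ of degree $j$. They satisfy $\Xi_p=O_P(S)$, and $\Xi_j=O_P(S/k)$ for even $j$ with $2\le j\le p-2$.*

### 6.1. Proof of Theorem 1.4(b)

Let $u_N\to0$ be positive and let $\mathcal B=\{D_{p+1}<u_N\}$. We must show that $\mathbb Q(\mathcal B)\to0$. On $\mathcal B$, choose a measure $\nu$ of order at most $p+1$, measurably in $A$, with $d_{\rm TV}(\mu,\nu)<u_N$. All estimates involving $\nu$ are asserted on $\mathcal B$.

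Let $f$ be the restriction of $\log\nu$ to $\mathcal C$, and let $f=f_0+\dots+f_{p+1}$ be its decomposition into homogeneous multilinear parts. By (5.5),
$$f(\tau^*)=\log\mu(\tau^*)+o_P(1).\tag{6.1}$$

A polynomial $h$ of degree at most $d$ on a cube satisfies Bonami's inequality $\|h\|_4\le3^{d/2}\|h\|_2$ [OD, Chapter 9]. By the Paley–Zygmund inequality, $\mathbb P_{\mathcal C}(|h|\ge\|h\|_2/2)\ge c$. In view of Lemma 5.1(a), for $\mathcal H$-measurable polynomials of bounded degree and deterministic $r_N>0$,
$$h(\tau^*)=o_P(r_N)\quad\Longrightarrow\quad\|h\|_2=o_P(r_N).\tag{6.2}$$

Apply (6.2) to $f-Q-F_0$, using (5.2) and (6.1). Taking the part of degree $p$ gives
$$\|f_p-Q\|_2=o_P(1).\tag{6.3}$$

Next, $\tau^{*T}V\tau^*=O_P(k^2/N+k/\sqrt N)=o_P(k)$. So (3.5) with $d=0$ shows that $f(\tau^*)-c_0(A)=o_P(k)$. Another use of (6.2) gives
$$\|f_j\|_2=o_P(k)\quad(j\ge1),\qquad f_0=\log\mu(\tau^*)+o_P(k).\tag{6.4}$$
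Since $\mu(\log\mu<-k)\le(2/e)^k$, it follows that $f_0=O_P(k)$.

Now $f\le0$ everywhere, because $\nu$ is a probability measure. Average this inequality over the $2n$ points $\pm\tau^{[i]}$ of $\mathcal C$. The odd parts cancel, and (6.3), (6.4) and Lemma 6.1(b) give
$$0\ge f_0+\sum_{j=2,4,\dots,p-2}\operatorname{Av}f_j+\operatorname{Av}(f_p-Q)+\operatorname{Av}Q=\operatorname{Av}Q+o_P(S).$$
By Lemma 6.1(a), this has probability tending to zero. Hence $\mathbb Q(\mathcal B)\to0$. ∎

### 6.2. Proof of Lemma 6.1

Condition on $(W,U)$, with $\Omega_N$ holding and $|U|\ge ck$. The columns of $\tilde B$ are still i.i.d. Gaussian. Put $\hat v_i=v_i/|v_i|$, and note that $\delta\le|v_i|\le5$.

(a) Fix $i$. The vectors $X_j=\tau_j^{[i]}\tilde B_j$, $j\in U$, are i.i.d., with mean $\bar X=\beta\sqrt{2/(\pi N)}\,\hat v_i$ and covariance at most $\beta^2I/N$. Moreover,
$$Q(\tau^{[i]})=\sum_{j_1<\dots<j_p}T[X_{j_1},\dots,X_{j_p}].$$
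By Lemma 3.2(b) and $\kappa_p>0$, its mean is $\binom{|U|}pT[\bar X,\dots,\bar X]\ge cS$.

Expand each $X_j$ as $\bar X+(X_j-\bar X)$. Terms with different sets of centered factors are orthogonal. Thus
$$\operatorname{Var}Q(\tau^{[i]})\le C\sum_{r=1}^pk^{2p-r}N^{-r}\big\|T[\bar X^{\otimes(p-r)},\cdot,\dots,\cdot]\big\|_{\rm HS}^2.$$
By Lemma 3.2, the squared norm is at most $CN^{-(p-r)}$ for $r<p$, and at most $CN$ for $r=p$. The variance is therefore at most $CS^2(k^{-1}+Nk^{-p})=o(S^2)$, uniformly in $i$. The same bound holds for the average over $i$, and Chebyshev's inequality proves (a).

(b) By the Cauchy–Schwarz inequality, we may take
$$\Xi_j^2=\Big\|\frac1n\sum_i(\tau^{[i]})^{\otimes j}\Big\|_{\rm HS}^2=\frac1{n^2}\sum_{i,i'}\big(\tau^{[i]}\cdot\tau^{[i']}\big)^j.$$
The inner product is a sum of $|U|$ i.i.d. signs with mean $\frac2\pi\arcsin(\hat v_i\cdot\hat v_{i'})$. For even $j$, its $j$-th moment is at most $C\big(k^j|\hat v_i\cdot\hat v_{i'}|^j+k^{j/2}\big)$.

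Since $v_i\cdot v_{i'}=(G^{-2})_{ii'}$, we have $\sum_{i'}(\hat v_i\cdot\hat v_{i'})^2\le C$. Therefore, for even $j\ge2$,
$$\mathbb E\,\Xi_j^2\le C\big(k^j/N+k^{j/2}\big).$$
The right side increases with $j$, and it is at most $Ck^j/N$ for $j\ge4$ because $k^2\ge N$. Apply this with $j=p$ and with $j=p-2\ge4$, and use $k^p/N\le CS^2$. ∎

## 7. Further Questions

### 7.1. The Critical Window

Theorem 1.2(b) does not identify a limit. When $k/N^{3/4}\to\rho$, a formal Gaussian computation gives the four-spin part of (3.2) the variance $v^2=\rho^4\beta^8/(6(1-\beta^2)^4)$. This suggests $D_2\to\mathbb P(|\mathrm N(0,1)|\le v/2)$, which we have not proved.

### 7.2. Orders Eight and Higher

Order eight suffices for $k=o(N^{7/8})$ by Theorem 1.4(c), and it fails for $k\gtrsim N^{9/10}$ by Theorem 1.3(b). The range in between is open. We also do not know how the least order in Theorem 1.4(d) grows as $\varepsilon\to0$.

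### 7.3. General Disorder

The expansion in [DW] covers symmetric non-Gaussian disorder under moment assumptions. Our planted model and Lemma 5.1 rely on Gaussian couplings. It is open whether the same thresholds hold for $J_{ij}=\pm1$.
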